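\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\agents}{\mathcal{A}}
\newcommand{\community}{\mathcal{C}}
\newcommand{\data}{\mathcal{D}}
\newcommand{\group}{\mathcal{E}}
\newcommand{\sign}[2]{\{\![#1]\!\}_{#2}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\msgs}{\mathrm{msgs}}
\newcommand{\acc}[3]{\mathrel{{}_{#1}\mathcal{R}_{#2}^{#3}}}
\newcommand{\proves}[2]{#1\mathbin{::_{a}^{\community}}#2}
\newcommand{\tok}[1]{\lVert #1\rVert}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\BHK}{\mathrm{BHK}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\LiP}{\mathrm{LiP}}
\newcommand{\LiiP}{\mathrm{LiiP}}
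\newcommand{\va}[1]{\mathsf{#1}}

\begin{document}
\title{Realisability by Non-Monotonic Interactive Proofs\\
\Large{(A $\Pi^1_1$-Complete Logic of Message Pairing)}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which propositional laws are realised by the persistent interactive proofs of Kramer's logic LiP, and which by the instant interactive proofs of his logic LiiP. We use the Brouwer--Heyting--Kolmogorov clauses, with application and conjunction read as message pairing and with untagged disjunction. We assume at least two agents, and messages built from names and atomic data by pairing and signing. The reviewing community is arbitrary.

Persistent proofs realise exactly positive intuitionistic logic. The laws realised by instant proofs form a $\Pi^1_1$-complete set, and so have no recursive axiomatisation. This remains true when a single atomic fact is revocable and all others are persistent. Our proof also applies to Urquhart's semilattice relevant logic, which is undecidable but recursively enumerable. On two of its characteristic frames, finite sets under union and positive integers under least common multiple, adding fusion makes it $\Pi^1_1$-complete.
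\end{abstract}

\section{Introduction}
This paper is about the constructive content of interactive proofs, in their \emph{persistent} form (LiP) \cite{LiP} and their \emph{instant} form (LiiP) \cite{LiiP}. Our goal is to find out which propositional logic each kind of proof realises.

In both of Kramer's logics, proofs are messages. The formula $\proves{M}{\phi}$ says that $M$ can prove $\phi$ to the agent $a$ before the community $\community$. Kramer shows in \cite{LiiP} that LiP is LiiP plus the single schema of \emph{proof extension},
\[
(\proves{M}{\phi})\to\proves{(M,M')}{\phi}.
\]
Without this schema, further data can defeat a proof, as a revocation notice defeats a credential.

Kramer intends both logics to contribute to an intuitionistic foundation of interactive computation. He also observes that pairing behaves like application in Combinatory Logic. There is a standard way to extract a propositional logic from a notion of proof with application and pairing, namely the Brouwer--Heyting--Kolmogorov (BHK) interpretation \cite{TvD}. So we ask:
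\begin{quote}
\emph{What becomes of the BHK logic of interactive proofs when proof extension is given up?}
\end{quote}
One expects to lose weakening, and hence to obtain a relevant logic with a calculus of its own. For implication alone this is right. For implication, conjunction and disjunction together, we show that no effective calculus exists.

\subsection{Contribution}\label{section:contribution}
Call a propositional formula \emph{realised} when one message is a BHK proof of it in all pointed models (Definition~\ref{def:real}). For at least two agents, Kramer's basic message language with atomic data, and any community, we prove the following.
\begin{enumerate}
\item The formulas realised by instant proofs form a $\Pi^1_1$-complete set (Theorem~\ref{thm:main}). This is our main result. It holds for Kramer's abstract semantics and, for the empty community, also for his concrete semantics.
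\item The result remains true over the models in which all atomic facts but one are persistent, and the remaining one is merely revocable (Theorem~\ref{thm:main}).
\item Both non-monotonicity and conjunction are needed. Persistent proofs realise positive intuitionistic logic (Theorem~\ref{thm:persistent}). Without conjunction, instant proofs realise a fragment of Urquhart's recursively enumerable semilattice logic (Proposition~\ref{prop:free}).
\end{enumerate}
Item~3 comes from a transfer between Kramer's models and semilattices, combined with known facts about semilattices \cite{Urq,WeissA}. Items~1 and~2 need a new lower bound. The closest one that we know is Knudstorp's theorem that Urquhart's logic is undecidable \cite{KnuA,KnuB}, and we build on his encoding of grids. With fusion in the language, we raise undecidability to $\Pi^1_1$-completeness on the frame of finite sets that he uses (Corollary~\ref{cor:frames}).

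\subsection{Roadmap}
Section~\ref{section:logic} defines realisability, proves the transfer, and derives Item~3. Section~\ref{section:hard} encodes recurrent tilings and proves Items~1 and~2. Section~\ref{section:conclusion} discusses related work. The encoding is verified in Appendix~\ref{appendix}.

\section{Logic realised by interactive proofs}\label{section:logic}
We first recall what we need from \cite{LiiP}. As there, ``:iff'' marks a definition.

\begin{definition}[Messages]
Let $\agents$ be a finite set of \emph{at least two} agents. Messages are given by
\[
M::=c\mid B\mid (M,M)\mid\sign{M}{c},
\]
where $c\in\agents$ and $B$ ranges over a decidable, possibly empty set of atomic data. For a set $\data$ of messages, $\cl_c(\data)$ is the least superset of $\data\cup\{c\}$ closed under pairing, unpairing, signing by $c$ (from $M$ obtain $\sign{M}{c}$), and analysis of any signature (from $\sign{M}{c'}$ obtain $(M,c')$).
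\end{definition}

Throughout, we fix an agent $a\in\agents$ and a community $\community\subseteq\agents$. The letter $P$ ranges over a countably infinite set of propositional variables, which excludes Kramer's atoms for message knowledge.

\begin{definition}[Models]
An \emph{LiiP-model} consists of a set of states, a finite data base $\msgs_c(s)$ for each agent $c$ and state $s$, a valuation of the variables, and relations $\acc{M}{c}{\group}$ on states for all $M$, $c$ and $\group\subseteq\agents$. Say that $c$ \emph{knows} $M$ in $s$ :iff $M\in\cl_c(\msgs_c(s))$. Write $M\equiv_c M'$ :iff $c$ knows $M$ and $M'$ in the same states. The relations must satisfy the \emph{semantic interface}:
\begin{itemize}
\item[(I1)] if $\group\subseteq\group'$ then ${\acc{M}{c}{\group}}\subseteq{\acc{M}{c}{\group'}}$;
\item[(I2)] if $M\equiv_c M'$ then ${\acc{M}{c}{\group}}={\acc{M'}{c}{\group}}$;
\item[(I3)] if $c$ knows $M$ in $s$ then $s\acc{M}{c}{\group}s$;
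\item[(I4)] if $s\acc{\sign{M}{c}}{c'}{\group}s'$ then $c$ knows $M$ in $s'$;
\item[(I5)] if $c'\in\group\cup\{c\}$ and $s\acc{\sign{M}{c}}{c'}{\group\cup\{c\}}s'\acc{M}{c}{\group}s''$ then $s\acc{(M,c')}{c}{\group}s''$.
\end{itemize}
An \emph{LiP-model}, in the sense of \cite[Section~3]{LiiP}, also satisfies
\begin{itemize}
\item[(I6)] ${\acc{(M,M')}{c}{\group}}\subseteq{\acc{M}{c}{\group}}$.
\end{itemize}
We have $s\models\proves{M}{\phi}$ :iff $\phi$ holds in all $s'$ with $s\acc{M}{a}{\community}s'$. A \emph{pointed} model is a model with a distinguished state.

When $\community=\emptyset$, we also consider \emph{concrete models}. They have states, data bases and a valuation as above, and
\[
s\acc{M}{a}{\emptyset}s'\quad\text{:iff}\quad\cl_a(\msgs_a(s)\cup\{M\})=\cl_a(\msgs_a(s')).
\]
This is what the concrete accessibility of \cite{LiiP} amounts to for the empty community.
\end{definition}

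To keep them apart from LiiP-formulas, we call the formulas to be realised \emph{types}, and we write their conjunction as $\otimes$.

\begin{definition}[Realisability]\label{def:real}
Types are given by $A::=P\mid A\to A\mid A\otimes A\mid A\lor A$. Implication binds weakest and associates to the right. In a model with distinguished state $s$, define $M\Vdash A$ (``$M$ realises $A$'') by
\[
\begin{array}{lcl}
M\Vdash P&\text{:iff}&s\models\proves{M}{P}\\
M\Vdash A\to A'&\text{:iff}&(M,N)\Vdash A'\text{ for all }N\Vdash A\\
M\Vdash A\otimes A'&\text{:iff}&M\approx(N,N')\text{ for some }N\Vdash A\text{ and }N'\Vdash A'\\
M\Vdash A\lor A'&\text{:iff}&M\Vdash A\text{ or }M\Vdash A',
\end{array}
\]
where $M\approx N$ :iff $\cl_a(\{M\})=\cl_a(\{N\})$. For a class $\mathfrak{K}$ of pointed models, let
\[
\BHK(\mathfrak{K}):=\{\,A\mid\text{some message realises $A$ in all members of }\mathfrak{K}\,\}.
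\]
We write $\BHK(\LiiP)$ and $\BHK(\LiP)$ when $\mathfrak{K}$ consists of all pointed LiiP-models and all pointed LiP-models, respectively.
\end{definition}

Each compound clause turns a law of LiP into a definition. In LiP, pairing a proof of an implication with a proof of its antecedent proves its consequent (the generalised Kripke law). Pairing proofs of two conjuncts proves their conjunction. A proof of a disjunct proves the disjunction, without a tag. We read pairs up to $\approx$ because, by (I2), the proof modality does so too. All our results also hold if the realising message is required to be the trivial message $a$, with the same proofs.

\begin{definition}[Persistent and revocable facts]
In a model with distinguished state $s$, a variable $P$ is
\begin{itemize}
\item \emph{persistent} :iff for all $N,N'$, $s\models(\proves{N}{P})\to\proves{(N,N')}{P}$;
\item \emph{revocable} :iff for all $N,N'$,
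\[
s\models(\proves{(N,N')}{P})\to\bigl((\proves{N}{P})\lor\proves{(N,N')}{\bot}\bigr).
\]
\end{itemize}
Fix a variable $\va{d}$. A pointed model is \emph{almost persistent} :iff $\va{d}$ is revocable and all other variables are persistent.
\end{definition}

So further data can defeat a proof of a revocable fact, but cannot create one unless the result proves falsehood. A typical example is the default ``this credential has not been withdrawn''.

We now describe messages up to $\approx$.

\begin{definition}[Content]
The \emph{content} $\tok{M}_c$ of $M$ for $c$ is defined as follows, where $c'\neq c$:
\begin{gather*}
\tok{c}_c:=\emptyset,\qquad\tok{c'}_c:=\{c'\},\qquad\tok{B}_c:=\{B\},\qquad\tok{(M,N)}_c:=\tok{M}_c\cup\tok{N}_c,\\
\tok{\sign{M}{c}}_c:=\tok{M}_c,\qquad\tok{\sign{M}{c'}}_c:=\tok{M}_c\cup\{c',\sign{M}{c'}\}.
\end{gather*}
Let $\tok{\data}_c:=\bigcup_{M\in\data}\tok{M}_c$. We omit the subscript $a$. Let $\MM$ be the set of all contents $\tok{M}$, and call their elements \emph{tokens}.
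\end{definition}

\begin{lemma}[Knowledge as inclusion]\label{lem:content}\
\begin{enumerate}
\item $N\in\cl_c(\data)$ if and only if $\tok{N}_c\subseteq\tok{\data}_c$. In particular, $M\approx N$ if and only if $\tok{M}=\tok{N}$.
\item A finite set $x$ of tokens is in $\MM$ if and only if $\tok{t}\subseteq x$ for all $t\in x$. In that case $\tok{x}=x$.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1, the set of all $N$ with $\tok{N}_c\subseteq\tok{\data}_c$ includes $\data\cup\{c\}$ and is closed under the four operations. So it includes $\cl_c(\data)$. Conversely, induction on $M$ shows that $M\in\cl_c(\data)$ if and only if $\tok{M}_c\subseteq\cl_c(\data)$. Apply this first to the members of $\data$ and then to $N$.

For 2, induction on $M$ shows that $t\in\tok{M}$ implies $t\in\tok{t}\subseteq\tok{M}$. So the condition is necessary, and it implies $\tok{x}=x$. If it holds, pairing $a$ with all members of $x$ gives a message with content $x$.
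\end{proof}

Thus $\MM$ is a family of finite sets that is closed under union and contains $\emptyset=\tok{a}$. This places us in Urquhart's semantics \cite{Urq}. In relevant logic, $\otimes$ is called \emph{fusion}.

\begin{definition}[Semilattice semantics]
A \emph{semilattice} $(S,\sqcup,0)$ is an idempotent commutative monoid, ordered by $x\leq y$ :iff $x\sqcup y=y$. It is \emph{well-founded} :iff it has no infinite strictly descending chain. A \emph{valuation} $V$ assigns a subset of $S$ to each variable. \emph{Forcing} is defined by
\[
\begin{array}{lcl}
x\Vdash_V P&\text{:iff}&x\in V(P)\\
x\Vdash_V A\to A'&\text{:iff}&x\sqcup y\Vdash_V A'\text{ for all }y\Vdash_V A\\
x\Vdash_V A\otimes A'&\text{:iff}&x=y\sqcup y'\text{ for some }y\Vdash_V A\text{ and }y'\Vdash_V A'\\
x\Vdash_V A\lor A'&\text{:iff}&x\Vdash_V A\text{ or }x\Vdash_V A'.
\end{array}
\]
$\Log(S)$ is the set of types forced by $0$ under all valuations. We write $\FF(X)$ for the semilattice of finite subsets of $X$ under union, and $\FF$ when $X$ is any countably infinite set.
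\end{definition}

Since valuations are arbitrary, $\Log(S)$ is closed under substitution.

\begin{lemma}[From models to valuations]\label{lem:sound}
For every pointed LiiP-model or pointed concrete model, there is a valuation $V$ on $\MM$ such that $M\Vdash A$ if and only if $\tok{M}\Vdash_V A$, for all $M$ and $A$. Hence $a$ realises every type in $\Log(\MM)$. For an LiP-model, every $V(P)$ is upward closed.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:content}, and by (I2) in the abstract case, $\acc{M}{a}{\community}$ depends only on $\tok{M}$. So $V(P):=\{\tok{M}\mid M\Vdash P\}$ has the required property for variables. The compound clauses correspond to each other. If $\tok{M}\subseteq\tok{N}$ then $N\approx(M,N)$, so (I6) gives upward closure.
\end{proof}

For the converse direction we use the following lemma. An \emph{ideal} is a non-empty, downward closed subset that is closed under $\sqcup$. A homomorphism $h$ \emph{splits} :iff $h(x)=u\sqcup u'$ always implies that $x=y\sqcup y'$ for some $y,y'$ with $h(y)=u$ and $h(y')=u'$.

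\begin{lemma}[Pull-back]\label{lem:pull}
Let $I$ be an ideal of a semilattice $S$, let $h:I\to S'$ be a surjective homomorphism, and let $V'$ be a valuation on $S'$. Put $V(P):=(S\setminus I)\cup h^{-1}(V'(P))$. Then for all $\otimes$-free $A$,
\[
x\Vdash_V A\quad\text{if and only if}\quad x\notin I\text{ or }h(x)\Vdash_{V'}A.
\]
If $h$ splits, this holds for all $A$.
\end{lemma}
\begin{proof}
We use induction on $A$. Variables and disjunctions are immediate. Let $x\notin I$. Then every $x\sqcup y$ lies outside $I$, which settles $\to$, and $x=x\sqcup x$ settles $\otimes$.

Now let $x\in I$. In the clause for $\to$, an argument $y\notin I$ imposes no condition, since $x\sqcup y\notin I$. For $y\in I$ we have $h(x\sqcup y)=h(x)\sqcup h(y)$, and $h(y)$ ranges over all of $S'$. In the clause for $\otimes$, every decomposition of $x$ lies in $I$ and maps to a decomposition of $h(x)$. Splitting gives the converse.
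\end{proof}

Not every valuation on $\MM$ need come from a model, because of peer review. For $b\in\community$, the interface makes every fact proved to $a$ by $(N,b)$ also proved to $a$ by the countersigned message $\sign{\sign{N}{a}}{b}$. We therefore work inside a part of $\MM$ where countersigning does no harm.

\begin{proposition}[From valuations to models]\label{prop:transfer}
Let $M$ be a message and $V$ a valuation on $\FF$. There is a pointed LiiP-model in which
\begin{enumerate}
\item for all types $A$, $M\Vdash A$ if and only if $\emptyset\Vdash_V A$;
\item $P$ is persistent if $V(P)$ is upward closed, and revocable if $V(P)$ is downward closed.
\end{enumerate}
If all $V(P)$ are upward closed, there is such an LiP-model. If $\community=\emptyset$, there is such a concrete model.
\end{proposition}
\begin{proof}
\emph{The ideal.} Fix an agent $b\neq a$, and let $e:=\tok{M}\cup(\agents\setminus\{a\})\in\MM$. Let $G$ be the set of all $\sign{N}{b}\notin e$ such that $N$ is built from $a$ by pairing. Then $G$ is infinite, and $\tok{g}=\{b,g\}$ for $g\in G$. Identify $\FF$ with $\FF(G)$, and put
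\[
I:=\{x\in\MM\mid x\subseteq e\cup G\},\qquad h(x):=x\cap G.
\]
Then $I$ is an ideal and $h:I\to\FF$ is a surjective homomorphism. By Lemma~\ref{lem:content}.2, $(x\cap e)\cup u\in I$ whenever $x\in I$ and $u\subseteq h(x)$. So $h$ splits.

It suffices to build a model with a state $r$ such that, for all $N$ and $P$,
\begin{equation}\label{eq:root}
\begin{array}{lcl}
r\models\proves{N}{P}&\text{if and only if}&\tok{N}\notin I\text{ or }h(\tok{N})\in V(P),\\
r\models\proves{N}{\bot}&\text{if and only if}&\tok{N}\notin I.
\end{array}
\end{equation}
Indeed, 1 then follows from Lemmas~\ref{lem:sound} and~\ref{lem:pull}, because $h(\tok{M})=\emptyset$. And 2 follows because $I$ is downward closed and $h$ is monotone.

\emph{The states.} Call an assignment of finite data bases to the agents \emph{coherent} :iff whenever $c'\neq c$ and $c'$ knows $\sign{N}{c}$, then $c$ knows $(N,c')$. Our states are all coherent assignments.

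For a finite set $\data$ of messages, let $\langle\data\rangle$ assign $\data$ to each agent that occurs in $\data$ as a name or signer, and $\emptyset$ to the others. This assignment is coherent. For suppose that $c'\neq c$ knows $\sign{N}{c}$. By Lemma~\ref{lem:content}, $c'$ holds $\data$, and $\sign{N}{c}$ is a subterm of a member of $\data$. So both agents occur in $\data$. Hence $c$ holds $\data$, and can extract $N$ and $c'$ from it.

In $\langle\{c,N\}\rangle$, the agent $c$ knows exactly $\cl_c(\{N\})$. So in our model, $N\equiv_c N'$ if and only if $\tok{N}_c=\tok{N'}_c$. Let
\[
r:=\langle\emptyset\rangle,\qquad s_u:=\langle\agents\cup e\cup u\rangle\quad(u\in\FF).
\]
These states are pairwise distinct, and $a$ knows $N$ in $s_u$ if and only if $\tok{N}\subseteq e\cup u$. Make $P$ true in $s_u$ if $u\in V(P)$, true in $r$ if $\emptyset\in V(P)$, and false elsewhere.

\emph{The relations.} They will not depend on the community, which we omit. Let $s\acc{N}{c}{}s'$ :iff $c$ knows $N$ in $s'$ and one of the following holds:
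\begin{itemize}
\item[(i)] $s=s'$;
\item[(ii)] $s=r$ and $s'=s_\emptyset$;
\item[(iii)] $s=r$, $s'=s_u$ with $u\neq\emptyset$, $c=a$, and $u\subseteq\tok{N}$;
\item[(iv)] $s=r$, $s'=s_u$ with $u\neq\emptyset$, $c\neq a$, and $\tok{N}_c\subseteq\agents$.
\end{itemize}
(I1) and (I3) are immediate. (I2) holds because the definition depends on $N$ only through $\tok{N}_c$. (I4) follows from coherence if $c'\neq c$, and from signature analysis if $c'=c$.

For (I5), let $s\acc{\sign{N}{c}}{c'}{}s'\acc{N}{c}{}s''$. We must show $s\acc{(N,c')}{c}{}s''$. Suppose first that $c'=c$. Then the three messages have the same content for $c$. Every step that is not a loop starts in $r$ and ends elsewhere. So one of our two steps is a loop, and the other is the required step.

Suppose now that $c'\neq c$. Since $c'$ knows $\sign{N}{c}$ in $s'$, we have $s'\neq r$ and thus $s''=s'$. By coherence, $c$ knows $(N,c')$ in $s'$. If the first step is by (i) or (ii), the same clause gives the required step. The first step cannot be by (iv), because the content of $\sign{N}{c}$ for $c'$ contains a signature. If it is by (iii), then $c'=a$ and
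\[
\emptyset\neq u\subseteq\tok{\sign{N}{c}}\subseteq e\cup u.
\]
The token $\sign{N}{c}$ is not in $e$, for otherwise $u\subseteq e$ by Lemma~\ref{lem:content}.2. So it is in $G$. Then $c=b$ and $\tok{(N,a)}_b=\{a\}$, and (iv) gives the required step.

Finally, $r\acc{N}{a}{}s_u$ if and only if $u\subseteq\tok{N}\subseteq e\cup u$, that is, $\tok{N}\in I$ and $u=h(\tok{N})$. The only other possible successor of $r$ is $r$ itself, when $\tok{N}=\emptyset$. This proves~\eqref{eq:root}.

\emph{The LiP-model.} Keep only the states $s_u$, and let $s\acc{N}{c}{}s'$ :iff $c$ knows $N$ in $s'$. (I1)--(I3) and (I6) are immediate, and (I4) holds as before. (I5) holds because everybody knows all names. The $\acc{N}{a}{}$-successors of any state are the $s_u$ with $\tok{N}\subseteq e\cup u$. If all $V(P)$ are upward closed, this gives~\eqref{eq:root} for $r:=s_\emptyset$.

\emph{The concrete model.} Take the states $\langle\{a\}\cup x\rangle$ for $x\in I$, and make $P$ true in such a state if and only if $h(x)\in V(P)$. Let $r$ be the state for $x=\emptyset$. If $\tok{N}\in I$, the only $\acc{N}{a}{\emptyset}$-successor of $r$ is the state for $x=\tok{N}$. Otherwise there is none. Again \eqref{eq:root} holds.
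\end{proof}

For example, take an element $\rho$, thought of as a revocation notice. Let $V(\va{d})$ consist of the finite sets without $\rho$, and $V(P)$ of those with $\rho$, for all $P\neq\va{d}$. Then $\{\rho\}$ forces $\va{d}\otimes P$ but not $\va{d}$. So no message realises the projection $\va{d}\otimes P\to\va{d}$ in all almost persistent models.

Two known facts about semilattices now carry over to interactive proofs. The first is that upward closed valuations give intuitionistic logic \cite{Urq,WeissA}. We include the short argument in order to cover $\otimes$.

\begin{theorem}[Persistent realisability]\label{thm:persistent}
With $\otimes$ read as conjunction, $\BHK(\LiP)$ is positive intuitionistic logic.
\end{theorem}
\begin{proof}
Under an upward closed valuation on a semilattice $S$, forcing coincides with intuitionistic Kripke forcing on $(S,\leq)$. This follows by induction on types. For upward closed sets, the clause for $\otimes$ defines their intersection, and the clause for $\to$ is unchanged if $y$ is restricted to $y\geq x$. So by Lemma~\ref{lem:sound}, $a$ realises every intuitionistic theorem in every pointed LiP-model.

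A non-theorem $A$ fails at the root of a Kripke model on a finite tree. Add a top point at which all variables hold. It forces all positive formulas, so $A$ still fails at the root. The result is a finite semilattice $S$, with the root as $0$. Choose a surjective homomorphism $h:\FF\to S$. It is a p-morphism of orders, since $h(x)\leq h(y)$ implies $h(x\cup y)=h(y)$. Pulling back along $h$ gives an upward closed valuation on $\FF$ under which $\emptyset$ does not force $A$. By Proposition~\ref{prop:transfer}, every message fails to realise $A$ in some pointed LiP-model.
\end{proof}

\begin{proposition}[Conjunction-free instant realisability]\label{prop:free}
A $\otimes$-free type is in $\BHK(\LiiP)$ if and only if it is in $\Log(S)$ for all semilattices $S$. The set of these types is recursively enumerable.
\end{proposition}
\begin{proof}
The if-part follows from Lemma~\ref{lem:sound}. The forcing clauses are first-order in $\sqcup$ and the sets $V(P)$. So validity in all semilattices is recursively enumerable, and every invalid type fails in a countable semilattice. A countable semilattice is a homomorphic image of $\FF$. By Lemma~\ref{lem:pull} with $I=\FF$, an invalid $\otimes$-free type therefore fails in $\FF$. Now apply Proposition~\ref{prop:transfer}.
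\end{proof}

The second known fact is that the implicational formulas valid in all semilattices are the theorems of the relevant logic $\mathbf{R}_{\to}$ \cite{Urq}. So $\mathbf{R}_{\to}$ is the implicational fragment of $\BHK(\LiiP)$. It is decidable, and indeed 2-\textsc{ExpTime}-complete \cite{Schmitz}. In particular, instant proofs realise the type of the $\mathtt{S}$-combinator but not that of the $\mathtt{K}$-combinator.

\section{Instant realisability as a $\Pi^1_1$-complete problem}\label{section:hard}
In this section we use the finiteness of messages, which makes $\MM$ well-founded. Conjunction can detect this property, because it takes a message apart.

\begin{definition}[Tiling systems]
A \emph{tiling system} $\mathcal{T}$ consists of a finite set $T$, relations $\mathrm{Hor},\mathrm{Ver}\subseteq T^2$, and sets $T_{\mathrm{in}},T_{\mathrm{rec}}\subseteq T$. We require that for $(t,t')\in\mathrm{Hor}$, $t\in T_{\mathrm{rec}}$ if and only if $t'\in T_{\mathrm{rec}}$. A \emph{solution} is a map $\tau:\NN^2\to T$ such that
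\begin{enumerate}
\item $(\tau(m,n),\tau(m+1,n))\in\mathrm{Hor}$ and $(\tau(m,n),\tau(m,n+1))\in\mathrm{Ver}$ for all $m,n$;
\item $\tau(0,0)\in T_{\mathrm{in}}$, and $\tau(0,n)\in T_{\mathrm{rec}}$ for infinitely many $n$.
\end{enumerate}
\end{definition}

\begin{fact}[after Harel]\label{fact:harel}
The set of tiling systems without a solution is $\Pi^1_1$-hard.
\end{fact}
\begin{proof}
Harel \cite{Harel} shows that the following problem is $\Sigma^1_1$-complete: given $T$, $\mathrm{Hor}$, $\mathrm{Ver}$ and $t_0\in T$, is there a $\tau$ satisfying Condition~1 with $\tau(0,n)=t_0$ for infinitely many $n$?

Given an instance, take as new tiles the triples $(t,\ell,\mu)\in T\times\{0,1\}^2$ such that $\ell=\mu=1$ implies $t=t_0$. Neighbours must match in $t$ as before. Vertical neighbours must also agree on $\ell$, and horizontal neighbours on $\mu$. Let the initial tiles be those with $\ell=1$, and the recurrent tiles those with $\mu=1$. A solution has $\ell=1$ throughout column $0$, and so solves Harel's instance. Conversely, given a solution of that instance, set $\ell=1$ exactly on column $0$, and $\mu=1$ exactly on the rows that begin with $t_0$.
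\end{proof}

\begin{definition}[The type of a tiling system]
Let $Q:=T\times\{0,1\}^2$ be the set of \emph{colours}. The two bits stand for the parities of the column and of the row. Let $Q_{\mathrm{in}}$ and $Q_{\mathrm{rec}}$ consist of the colours whose tile is in $T_{\mathrm{in}}$ and $T_{\mathrm{rec}}$, respectively. Let $Q^{\va{x}}_i$ and $Q^{\va{y}}_i$ consist of the colours whose first and second bit, respectively, is $i$. For $q=(t,i,j)$, let
\begin{align*}
\mathrm{right}(q)&:=\{q\}\cup\{(t',1-i,j)\mid(t,t')\in\mathrm{Hor}\},\\
\mathrm{up}(q)&:=\{q\}\cup\{(t',i,1-j)\mid(t,t')\in\mathrm{Ver}\}.
\end{align*}
Take distinct variables $\va{o},\va{n},\va{f},\va{g},\va{x},\va{y},\va{w}_0,\va{w}_1$, and $\va{c}_q,\va{t}_q$ for $q\in Q$. For $Z\subseteq Q$, write $[Z]:=\va{f}\lor\bigvee_{q\in Z}\va{c}_q$, with $[\emptyset]:=\va{f}$. The \emph{laws} of $\mathcal{T}$ are the following types, for $i\in\{0,1\}$ and $q,q'\in Q$ with $q\neq q'$:
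\begin{itemize}
\item[(L1)] $\va{o}\to[Q_{\mathrm{in}}]$
\item[(L2)] $\va{c}_q\to\va{x}\to[\mathrm{right}(q)]$\quad and\quad $\va{c}_q\to\va{y}\to[\mathrm{up}(q)]$
\item[(L3)] $\va{f}\to(\va{x}\lor\va{y})\to\va{f}$
\item[(L4)] $\va{c}_q\to\va{t}_q\to\va{g}$\quad and\quad $((\va{t}_q\lor\va{t}_{q'})\to\va{g})\to\va{f}$
\item[(L5)] $(\va{x}\to[Q^{\va{x}}_i])\to\va{f}$\quad and\quad $(\va{y}\to[Q^{\va{y}}_i])\to\va{f}$
\item[(L6)] $((\va{w}_0\lor\va{w}_1)\to[Q\setminus Q_{\mathrm{rec}}])\to\va{f}$
\item[(L7)] $\va{o}\to\va{w}_i\to[Q^{\va{y}}_i]$
\item[(L8)] $\va{w}_i\to\va{y}\lor(\va{w}_{1-i}\otimes\va{y})$.
\end{itemize}
List the laws as $\Lambda_1,\ldots,\Lambda_k$, and abbreviate $\Lambda_1\to\cdots\to\Lambda_k\to A$ by $\Lambda\Rightarrow A$. Then
\[
\Theta_{\mathcal{T}}:=(\Lambda\Rightarrow\va{o}\lor\va{n})\to(\Lambda\Rightarrow\va{n}\lor\va{f}).
\]
\end{definition}

Here $\va{o}$ marks the origin, $\va{n}$ everything else, and $\va{f}$ failure. The variables $\va{x}$ and $\va{y}$ mark steps of length at most one, and (L4) makes it a failure to have two colours. The variable $\va{w}_i$ marks vertical jumps whose length has parity $i$.

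The last three laws express recurrence. By (L6), one can always jump to a recurrent row. This alone does not say that the row is finitely many steps away. But (L8) takes one step off a jump, and (L7) ensures that the remainder, joined to the origin, is strictly smaller. In a well-founded semilattice, this process must end.

\begin{theorem}[Tiling adequacy]\label{thm:tiling}
Let $\mathcal{T}$ be a tiling system.
\begin{enumerate}
\item If $\mathcal{T}$ has a solution then $\Theta_{\mathcal{T}}\notin\Log(\FF)$.
\item If $\mathcal{T}$ has no solution then $\Theta_{\mathcal{T}}\in\Log(S)$ for every well-founded semilattice $S$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:one} for 1 and Appendix~\ref{app:two} for 2.
\end{proof}

In the countermodel for Part~1, atomic facts are gained and lost infinitely often as data accumulate. We now show that one revocable fact can simulate all such behaviour. Take pairwise distinct variables $\va{j}$ and $\va{u}_P$ (one for each variable $P$), all different from $\va{d}$. Let $A^*$ result from $A$ by simultaneously replacing each variable $P$ with
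\[
P^*:=\va{j}\lor(E\to\va{d}\lor\va{u}_P),\qquad\text{where }E:=\va{d}\otimes\va{d}\to\va{d}\otimes\va{d}.
\]

\begin{lemma}[One revocable fact]\label{lem:one}
For every valuation $V$ on $\FF$, there is a valuation $V^*$ on $\FF$ such that $V^*(\va{d})$ is downward closed, all other values of $V^*$ are upward closed, and for all types $A$,
\[
\emptyset\Vdash_{V^*}A^*\quad\text{if and only if}\quad\emptyset\Vdash_V A.
\]
\end{lemma}
\begin{proof}
Let $V$ be a valuation on $\FF(X)$. Extend $X$ to a countable set $X^*$ by adding two elements $\beta,\beta'$, and two \emph{labels} $\alpha_x,\alpha'_x$ for each $x\in\FF(X)$. Put $\hat{x}:=x\cup\{\alpha_x,\alpha'_x\}$. A \emph{triangle} is a set $\{\beta,\beta',\xi\}$ with $\xi\in X$. The \emph{revoking sets} are the sets $\hat{x}$ and the two-element subsets of triangles. None of them includes another. On $\FF(X^*)$, let
\begin{itemize}
\item $V^*(\va{d})$ consist of the sets that include no revoking set;
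\item $V^*(\va{u}_P)$ consist of the sets that include a revoking set, except for the sets $\hat{x}$ with $x\notin V(P)$;
\item $V^*(\va{j})$ consist of the sets that are not subsets of $X$.
\end{itemize}
Give all remaining variables the empty value. The exceptions in the second item are minimal among the sets that include a revoking set. So $V^*(\va{u}_P)$ is upward closed. The other closure properties are clear.

First, $z$ forces $\va{d}\otimes\va{d}$ if and only if $z$ includes no triangle. If $z$ includes a triangle and is the union of two parts, then one part contains two elements of that triangle. If $z$ includes no triangle, then at most two of $z\cap\{\beta\}$, $z\cap\{\beta'\}$ and $z\cap X$ are non-empty. Put these into different parts. Put the unprimed labels of $z$ into the first part and the primed ones into the second. Then neither part includes a revoking set.

Second, $z$ forces $E$ if and only if $z$ consists of labels. Adding labels never completes a triangle. On the other hand, every non-label in $z$ belongs to a triangle. The other two elements of that triangle form a set $y$ that forces $\va{d}\otimes\va{d}$, whereas $z\cup y$ does not.

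Third, the sets that do not force $\va{d}\lor\va{u}_P$ are exactly the $\hat{x}$ with $x\notin V(P)$. A set $z\subseteq X$ can be completed to $\hat{x}$ by labels if and only if $z=x$. So $z\subseteq X$ forces $E\to\va{d}\lor\va{u}_P$ if and only if $z\in V(P)$.

Hence $P^*$ is forced exactly on $(\FF(X^*)\setminus\FF(X))\cup V(P)$. Apply Lemma~\ref{lem:pull} to the ideal $\FF(X)$ and the identity map.
\end{proof}

\begin{theorem}[Instant realisability]\label{thm:main}
Let $|\agents|\geq2$, $a\in\agents$ and $\community\subseteq\agents$.
\begin{enumerate}
\item $\BHK(\mathfrak{K})$ is $\Pi^1_1$-hard for every class $\mathfrak{K}$ of pointed LiiP-models that contains all almost persistent ones.
\item $\BHK(\LiiP)$ is $\Pi^1_1$-complete. So is $\BHK(\mathfrak{K})$ for the class $\mathfrak{K}$ of almost persistent pointed LiiP-models.
\end{enumerate}
For $\community=\emptyset$, both statements also hold with concrete models in place of LiiP-models.
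\end{theorem}
\begin{proof}
For 1, consider the computable map $\mathcal{T}\mapsto\Theta_{\mathcal{T}}^*$. Suppose that $\mathcal{T}$ has no solution. Since $\MM$ consists of finite sets, it is well-founded. So $\Theta_{\mathcal{T}}\in\Log(\MM)$ by Theorem~\ref{thm:tiling}.2, and $\Theta^*_{\mathcal{T}}\in\Log(\MM)$ by substitution. By Lemma~\ref{lem:sound}, $a$ realises $\Theta^*_{\mathcal{T}}$ throughout $\mathfrak{K}$.

Suppose that $\mathcal{T}$ has a solution. By Theorem~\ref{thm:tiling}.1 and Lemma~\ref{lem:one}, $\emptyset$ does not force $\Theta^*_{\mathcal{T}}$ under some valuation on $\FF$ that is downward closed at $\va{d}$ and upward closed elsewhere. By Proposition~\ref{prop:transfer}, each message fails to realise $\Theta^*_{\mathcal{T}}$ in some almost persistent model. So $\Theta^*_{\mathcal{T}}\notin\BHK(\mathfrak{K})$. Hardness follows by Fact~\ref{fact:harel}.

For 2, it remains to prove the upper bound. Given a model with distinguished state $s$, restrict it to a countable set of states that contains
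\begin{itemize}
\item the state $s$;
\item a witnessing successor for each formula $\proves{N}{P}$ or $\proves{N}{\bot}$ that is false in $s$;
\item a separating state for each instance of $N\not\equiv_c N'$.
\end{itemize}
The relations $\equiv_c$ are unchanged, so (I1)--(I5) still hold. The same formulas $\proves{N}{P}$ and $\proves{N}{\bot}$ hold in $s$. Hence realisability and almost-persistence are unchanged, and countable models suffice.

A countable pointed model and its relation $\Vdash$ can be coded together by a subset of $\NN$. Being such a code is an arithmetical condition, and so is almost-persistence. Thus ``$M$ realises $A$ throughout $\mathfrak{K}$'' is $\Pi^1_1$ for both classes. Finally, $\Pi^1_1$ is closed under existential quantification over numbers, and hence over messages.

The same arguments apply to concrete models, since Lemma~\ref{lem:sound} and Proposition~\ref{prop:transfer} cover them and they are closed under restriction.
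\end{proof}

In particular, no proof system or type system with decidable proof checking derives exactly the types that instant proofs realise. The encoding also has a consequence for relevant logic.

\begin{corollary}[Fusion on characteristic frames]\label{cor:frames}
$\Log(S)$ is $\Pi^1_1$-hard for every well-founded semilattice $S$ that has an ideal isomorphic to $\FF$. It is $\Pi^1_1$-complete for $S=\FF$ and for $S=(\NN\setminus\{0\},\mathrm{lcm},1)$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:pull}, $\Log(S)\subseteq\Log(\FF)$. So by Theorem~\ref{thm:tiling}, $\Theta_{\mathcal{T}}\in\Log(S)$ if and only if $\mathcal{T}$ has no solution. In the second example, the square-free numbers form the required ideal. Both examples are computable semilattices, so quantifying over valuations and their forcing relations gives a $\Pi^1_1$ definition.
\end{proof}

By contrast, validity in \emph{all} semilattices is recursively enumerable even with fusion, by the first-order argument in Proposition~\ref{prop:free}. Well-foundedness thus cannot be dropped from Theorem~\ref{thm:tiling}.2.

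\section{Conclusion}\label{section:conclusion}
LiiP and LiP differ by one axiom schema. Under the clauses of Definition~\ref{def:real} and with at least two agents, that schema separates a $\Pi^1_1$-complete realisability logic from positive intuitionistic logic. Our lower bound uses all three connectives. We have not determined the complexity of the fragment with $\to$ and $\otimes$ only, and we make no claim about other readings of the BHK clauses, such as tagged disjunction.

We end with related work. Kramer reaches intuitionistic logics from persistent proofs by other routes: a G\"odel--McKinsey--Tarski embedding in \cite{LiP}, and an intuitionistic modal logic in \cite{LIiP}.

The semilattice semantics is Urquhart's \cite{Urq}. Reading it in the manner of BHK is an idea of Weiss \cite{WeissB}. Weiss also showed that the positive integers under least common multiple are a characteristic frame for Urquhart's logic and, with upward closed valuations, for positive intuitionistic logic \cite{WeissA}. His language has implication, disjunction and extensional conjunction (intersection). Corollary~\ref{cor:frames} shows that this frame is no longer characteristic for the class of semilattices once fusion is added.

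Knudstorp proved that Urquhart's logic is undecidable \cite{KnuA}, and extended this to an interval of logics whose upper end is the logic of $\FF$ \cite{KnuB}. Three devices in our encoding come from his: grid points as joins of steps, parities that detect when a step has no effect, and refuted implications that supply the next step. His tiling formulas do not use fusion. Without fusion the logic of $\FF$ is recursively enumerable, so a $\Pi^1_1$ lower bound is impossible there. Related tiling arguments give undecidability for Boolean modal logics with a fusion operator \cite{KnuC}. Recurrent tilings are due to Harel \cite{Harel}, and are a standard source of $\Pi^1_1$ lower bounds for logics of programs and time. The new steps here are the expression of recurrence by (L6)--(L8), the reduction to one revocable fact, and the transfer to models of peer review.

\appendix
\section{Tiling-adequacy proof}\label{appendix}

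\subsection{From solutions to countermodels}\label{app:one}
Let $\tau$ be a solution of $\mathcal{T}$. Take countably infinite sets $X$ and $Y$ such that $X$, $Y$ and $Q$ are pairwise disjoint, and work in $\FF(X\cup Y\cup Q)$. Call $z$ \emph{clean} :iff $z\subseteq X\cup Y$. For clean $z$ with $m=|z\cap X|$ and $n=|z\cap Y|$, let
\[
\kappa(z):=(\tau(m,n),\ m\bmod2,\ n\bmod2).
\]
Define a valuation by
\[
\begin{array}{ll}
V(\va{o}):=\{\emptyset\},&V(\va{n}):=\{z\mid z\neq\emptyset\},\\[\jot]
V(\va{f}):=\{z\mid z\text{ is not clean}\},&V(\va{c}_q):=\{z\text{ clean}\mid\kappa(z)=q\},\\[\jot]
V(\va{t}_q):=\{\{q\}\},&V(\va{g}):=\{z\cup\{\kappa(z)\}\mid z\text{ clean}\},\\[\jot]
V(\va{x}):=\{z\subseteq X\mid|z|\leq1\},&V(\va{y}):=\{z\subseteq Y\mid|z|\leq1\},\\[\jot]
V(\va{w}_i):=\{z\subseteq Y\mid|z|\bmod2=i\}.
\end{array}
\]
The empty set forces $A\to A'$ if and only if every set that forces $A$ forces $A'$. We check this for each law.
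\begin{itemize}
\item[(L1)] We have $\tau(0,0)\in T_{\mathrm{in}}$.
\item[(L2)] Adding at most one element of $X$ increases $m$ by $0$ or $1$ and keeps $n$. The case of $Y$ is symmetric.
\item[(L3)] A superset of a set that is not clean is not clean.
\item[(L4)] The first law holds by the definition of $V(\va{g})$. If a clean $z$ forced $(\va{t}_q\lor\va{t}_{q'})\to\va{g}$, we would have $q=\kappa(z)=q'$.
\item[(L5)] Let $z$ be clean and $\xi\in X\setminus z$. Then $z\cup\emptyset$ and $z\cup\{\xi\}$ are clean, and their colours have different first bits. So $z$ does not force $\va{x}\to[Q^{\va{x}}_i]$. The case of $\va{y}$ is symmetric.
\item[(L6)] Let $z$ be clean, with $m,n$ as above. Choose $n'\geq n$ with $\tau(0,n')\in T_{\mathrm{rec}}$. Then $\tau(m,n')\in T_{\mathrm{rec}}$, by the requirement on $\mathrm{Hor}$. A set $w$ of $n'-n$ elements of $Y\setminus z$ forces $\va{w}_0\lor\va{w}_1$, and $z\cup w$ does not force $[Q\setminus Q_{\mathrm{rec}}]$. So $z$ does not force the antecedent.
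\item[(L7)] Each $w\in V(\va{w}_i)$ is clean and has $\kappa(w)\in Q^{\va{y}}_i$.
\item[(L8)] The empty set forces $\va{y}$. A non-empty $w\in V(\va{w}_i)$ is the union of a member of $V(\va{w}_{1-i})$ and a singleton subset of $Y$.
\end{itemize}
So $\emptyset$ forces all laws. It does not force $\va{n}\lor\va{f}$, and hence does not force $\Lambda\Rightarrow\va{n}\lor\va{f}$. It does force $\Lambda\Rightarrow\va{o}\lor\va{n}$, because every set forces $\va{o}\lor\va{n}$. Hence $\emptyset$ does not force $\Theta_{\mathcal{T}}$.\qed

\subsection{From well-founded countermodels to solutions}\label{app:two}
Let $S$ be a well-founded semilattice, with a valuation under which $0$ does not force $\Theta_{\mathcal{T}}$. We construct a solution of $\mathcal{T}$. We write $\sqcup$ as juxtaposition.

Unfolding the refutation gives elements $l_0\Vdash\Lambda\Rightarrow\va{o}\lor\va{n}$ and $l_p\Vdash\Lambda_p$, for $1\leq p\leq k$, such that
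\[
o:=l_0l_1\cdots l_k
\]
does not force $\va{n}\lor\va{f}$. By the choice of $l_0$, $o$ forces $\va{o}\lor\va{n}$. So $o\Vdash\va{o}$ and $o\nVdash\va{f}$. Since $l_pz=z$ for $z\geq o$, we have:
\begin{equation}\label{eq:apply}
\text{if $A\to A'$ is a law, $z\geq o$ and $z\Vdash A$, then $z\Vdash A'$.}
\end{equation}
We apply all laws except (L8) through \eqref{eq:apply}.

An \emph{$\va{x}$-step} is an element that forces $\va{x}$, and a \emph{$\va{y}$-step} one that forces $\va{y}$. A \emph{position} is a join $ov_1\cdots v_n$ of $o$ with $n\geq0$ steps. An element $z$ is \emph{good} :iff $z\geq o$ and $z\nVdash\va{f}$. It \emph{has colour} $q$ :iff $z\Vdash\va{c}_q$.

\medskip\noindent\textbf{Claim 1.}
\begin{itemize}
\item[(a)] If $z\geq o$ and $zv_1\cdots v_n$ is good for some steps $v_1,\ldots,v_n$, then $z$ is good.
\item[(b)] A good element has at most one colour. A good position $z$ has exactly one, written $\kappa(z)$. Moreover $\kappa(o)\in Q_{\mathrm{in}}$.
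\item[(c)] Let $z$ be a position and $zv$ good. If $v$ is an $\va{x}$-step then $\kappa(zv)\in\mathrm{right}(\kappa(z))$. If $v$ is a $\va{y}$-step then $\kappa(zv)\in\mathrm{up}(\kappa(z))$.
\end{itemize}
\begin{proof}
Part (a) follows from (L3). For (b), suppose that $z\geq o$ has two colours $q\neq q'$. By the first law in (L4), $z$ forces both $\va{t}_q\to\va{g}$ and $\va{t}_{q'}\to\va{g}$. So it forces $(\va{t}_q\lor\va{t}_{q'})\to\va{g}$, and hence $\va{f}$ by the second law. Next, $o$ forces $[Q_{\mathrm{in}}]$ by (L1). By (L2), (L3) and induction on the number of steps, every position forces $[Q]$. This proves (b). Part (c) follows from (a), (b) and (L2).
\end{proof}

The next claim is the only place where well-foundedness is used.

\medskip\noindent\textbf{Claim 2.}
If $w\Vdash\va{w}_i$ and $ow$ is good, then $ow=oy_1\cdots y_n$ for finitely many $\va{y}$-steps $y_1,\ldots,y_n$.
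\begin{proof}
We use well-founded induction on $ow$, simultaneously for all $w$ and $i$. Let $l\leq o$ be the element $l_p$ chosen for the instance of (L8) with index $i$. Then $lw\Vdash\va{y}\lor(\va{w}_{1-i}\otimes\va{y})$. If $lw$ is a $\va{y}$-step, we are done, because $ow=o(lw)$.

Otherwise $lw=w'y$ for some $w'\Vdash\va{w}_{1-i}$ and some $\va{y}$-step $y$. Then $ow=ow'y$, so $ow'$ is good by Claim~1(a). By (L7), $ow$ has a colour in $Q^{\va{y}}_i$, and $ow'$ has a colour in $Q^{\va{y}}_{1-i}$. By Claim~1(b), the two elements differ, so $ow'<ow$. Apply the induction hypothesis to $w'$ and append $y$.
\end{proof}

\noindent\textbf{Claim 3.}
Let $z$ be a good position, and let $Z$ be one of the five sets $Q^{\va{x}}_0$, $Q^{\va{x}}_1$, $Q^{\va{y}}_0$, $Q^{\va{y}}_1$, $Q_{\mathrm{rec}}$. Then joining $z$ with finitely many suitable steps gives a good position with colour in $Z$.
\begin{proof}
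Let $Z=Q^{\va{x}}_i$. Since $z$ is good, (L5) shows that $z$ does not force $\va{x}\to[Q^{\va{x}}_{1-i}]$. So there is an $\va{x}$-step $v$ with $zv\nVdash[Q^{\va{x}}_{1-i}]$. The position $zv$ is good, and its colour lies in $Z$. The case $Z=Q^{\va{y}}_i$ is symmetric.

Let $Z=Q_{\mathrm{rec}}$. In the same way, (L6) gives $w\Vdash\va{w}_0\lor\va{w}_1$ with $zw\nVdash[Q\setminus Q_{\mathrm{rec}}]$. So $zw$ is good. It is the join of $ow$ with the steps that make up $z$, so $ow$ is good by Claim~1(a). By Claim~2, $zw=z(ow)=zy_1\cdots y_n$ for some $\va{y}$-steps. So $zw$ is a good position, and its colour lies in $Z$.
\end{proof}

Start from $o$ and apply Claim~3 forever, taking the five sets in cyclic order. This produces a sequence of steps. Label each as an $\va{x}$-step or a $\va{y}$-step, according to how it was obtained. Every cycle contributes steps of both kinds. Let $x_1,x_2,\ldots$ and $y_1,y_2,\ldots$ be the two subsequences, and put
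\[
z(m,n):=o\,x_1\cdots x_m\,y_1\cdots y_n.
\]
Each stage of the construction ends in some $z(m,n)$, and both coordinates tend to infinity. So every $z(m,n)$ can be extended by steps to the end of a stage, and is good by Claim~1(a).

By Claim~1(c), $\va{y}$-steps keep the first bit of the colour, and $\va{x}$-steps keep the second. We may therefore write
\[
\kappa(z(m,n))=(t(m,n),\,i(m),\,j(n)).
\]
Claim~1(c) also gives, for all $m$ and $n$:
\begin{itemize}
\item if $i(m+1)=i(m)$ then $t(m+1,n)=t(m,n)$, and otherwise $(t(m,n),t(m+1,n))\in\mathrm{Hor}$;
\item if $j(n+1)=j(n)$ then $t(m,n+1)=t(m,n)$, and otherwise $(t(m,n),t(m,n+1))\in\mathrm{Ver}$.
\end{itemize}
By construction, $i$ and $j$ take both values infinitely often. Also by construction, there are infinitely many $n$ such that $t(m,n)\in T_{\mathrm{rec}}$ for some $m$. For these $n$ we have $t(0,n)\in T_{\mathrm{rec}}$, by the first item and the requirement on $\mathrm{Hor}$.

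Let $I_0<I_1<\cdots$ be the maximal intervals on which $i$ is constant, and $J_0<J_1<\cdots$ those for $j$. All these intervals are finite. By the two items, $t$ is constant on each block $I_m\times J_n$. Let $\tau(m,n)$ be its value there. The same items show that $\tau$ respects $\mathrm{Hor}$ and $\mathrm{Ver}$. We have $\tau(0,0)\in T_{\mathrm{in}}$ because $\kappa(o)\in Q_{\mathrm{in}}$. Finally, since each $J_n$ is finite, $\tau(0,n)\in T_{\mathrm{rec}}$ for infinitely many $n$. So $\tau$ is a solution of $\mathcal{T}$.\qed

\end{document}
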